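# Faithful Derandomization and the Optimality of Mirrored Sampling for Evolution Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under sequential selection, an elitist evolution strategy (ES) evaluates offspring until one improves on the parent. Dependent offspring can shorten the wait, but they can also change the distribution of the accepted step. We ask how much can be saved by a *faithful* derandomization, one that leaves this distribution intact. Mirrored sampling is faithful on all functions with convex sub-level sets and saves exactly half an evaluation per success. Our main result is a converse. On the sphere in large dimension, no isotropic coupling of Gaussian mutations that is faithful on convex quadratics saves more, and every coupling that saves as much consists asymptotically of mirrored pairs. The bound is quantitative and tolerates a small distortion. The normalized convergence rate −0.235 of mirrored sampling is therefore optimal over all such couplings. Faithfulness cannot be dropped: sampling triangles gives a rate below −0.253.

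**Key-words:** evolution strategies, mirrored sampling, sequential selection, antithetic variables, lower bounds

## 1 Introduction

The (1+1)-ES minimizes $f:\mathbb R^d\to\mathbb R$ by adding independent Gaussian vectors to a parent until a better point is found. Auger et al. [2010] proposed two modifications, see also [Brockhoff et al., 2010]. *Mirrored sampling* follows each vector by its negative, and *sequential selection* ends the iteration at the first improvement. In the elitist case, the combination improves the best normalized convergence rate on the high-dimensional sphere from $-0.202$ to $-0.235$ [Auger et al., 2011]. This value is optimal over all step-sizes, but for this one way of coupling the offspring.

Many other couplings are available, such as quasi-random mutations [Teytaud and Gelly, 2007], orthogonal ones [Wang et al., 2019], or antithetic groups of more than two vectors [Craiu and Meng, 2005]. Auger et al. [2010] warn that derandomization can bias the adaptation of the step-size. More generally, adaptation mechanisms learn from the accepted steps, and a coupling may alter their distribution even when each offspring is exactly Gaussian. A coupling that preserves this distribution gives a speed-up without this side effect. Which couplings do so, and how many evaluations can they save?

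We know of no earlier treatment of this question. In direct search, Gratton et al. [2015] show that opposite directions are the best choice among pairs. Hare et al. [2023] compare polling along signed orthonormal bases of subspaces, and note the cost of $3/2$ evaluations per success on linear functions. Casella et al. [2004] study the validity of rejection sampling with changing proposals. A discrete analogue of our requirement, imposed on all sets, is min-wise independence [Broder et al., 2000].

**Objectives of this paper.** We show that mirrored sampling preserves the distribution of accepted steps and saves half an evaluation per success (Theorem 1). We prove that this is optimal (Theorems 2 and 3) and that it characterizes mirrored sampling in large dimension (Theorem 4). We deduce the optimal convergence rate on the sphere (Theorem 5) and exceed it with a coupling that distorts the steps (Theorem 6).

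## 2 Sampling Schemes and Faithfulness

Let $\gamma$ be the standard normal distribution on $\mathbb R^d$ and let $\mathcal N,\mathcal N_1,\mathcal N_2,\dots$ be independent samples from it. The one-dimensional density and distribution function are $\varphi$ and $\Phi$. We write $E[X;A]$ for $E[X1_A]$.

**Success regions.** For a parent $x$ and a step-size $\sigma$, the *success region* is
$$K=\{v: f(x+\sigma v)<f(x)\},$$
and $p=\gamma(K)$ is the success probability. We always assume that $K$ is Borel and $p>0$. A covariance matrix can be absorbed into $f$.

We call $K$ *one-sided* if $K\cap(-K)=\emptyset$. As observed by Auger et al. [2010], this holds when $f$ has convex sub-level sets, because $K$ is then convex and does not contain $0$. The success regions of strictly convex quadratic functions are the open ellipsoids with $0$ on their boundary. We denote this family by $\mathcal E$.

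**Sampling schemes.** A *scheme* is a random sequence $V=(V_1,V_2,\dots)$ such that

- each $V_i$ has distribution $\gamma$, and
- $(OV_1,OV_2,\dots)$ is distributed as $V$ for every orthogonal matrix $O$.

The dependence is otherwise arbitrary. An iteration draws a new copy of $V$, evaluates $x+\sigma V_1,x+\sigma V_2,\dots$ in turn and accepts the first improvement. Its cost and its accepted step are
$$T_K=\inf\{i:V_i\in K\},\qquad Y_K=V_{T_K}.$$
If $T_K=\infty$, then $Y_K$ is an extra symbol $\dagger$, on which all test functions vanish. Letting the sampler see which offspring of the iteration succeeded adds no generality, since all but the last have failed.

**Faithfulness.** Independent sampling gives $E[T_K]=1/p$ and $Y_K\sim\gamma(\cdot\mid K)$. A scheme is *faithful on $K$* if $Y_K$ has this same distribution. Its *distortion* on convex quadratics is
$$\varepsilon(V)=\sup_{K\in\mathcal E}\ \sup_A\ \big|\Pr(Y_K\in A)-\gamma(A\mid K)\big| .$$

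## 3 Evaluations per Success and Lower Bounds

**The saving of mirrored sampling.** The mirrored scheme is $(\mathcal N_1,-\mathcal N_1,\mathcal N_2,-\mathcal N_2,\dots)$. For $m\ge0$, put
$$S_m=(1-2p)^{\lfloor m/2\rfloor}(1-p)^{m-2\lfloor m/2\rfloor}.$$

**Theorem 1.** *The mirrored scheme is faithful on every one-sided $K$. Moreover, $\Pr(T_K>m)=S_m$ and*
$$E[T_K]=\frac1p-\frac12 .$$

*Proof: see Section 5.1.*

This elementary fact is implicit, for the sphere, in the rates of Auger et al. [2011]. It also applies to algorithms that react to each failure. Replace one trial of the (1+1)-ES by a fair coin toss: on heads, report a failure without evaluating, and on tails, try a mirrored pair sequentially. A step in $A\subset K$ is then accepted with probability $\gamma(A)$, at an expected cost of $1-p/2$. On functions with convex sub-level sets, this reproduces exactly the distribution of a run of the (1+1)-ES with one-fifth success rule, or of the (1+1)-CMA-ES of Igel et al. [2006].

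**Lower bounds in every dimension.** If faithfulness is required on a very large class of sets, optimality has a short proof.

**Theorem 2.** *(a) A scheme that is faithful on all sets satisfies $E[T_K]\ge1/p$ for all $K$.*

*(b) A scheme that is faithful on all one-sided sets satisfies $E[T_K]\ge 1/p-1/2$ for all one-sided $K$.*

*Proof: see Section 5.2.*

The proof attaches small remote pieces to $K$, so it says nothing about schemes that exploit convexity. Such schemes have more to work with. For example, a convex success region never contains all vertices of a simplex that surrounds the parent.

**The main lower bound.** We now assume only approximate faithfulness, and only on convex quadratics. Let $\omega(K)$ be the infimum of $\gamma(K\triangle\mathcal H)$ over all half-spaces $\mathcal H$. It vanishes on linear functions. On a convex quadratic with Hessian $H$, we have
$$\omega(K)\le C\kappa\ln(2/\kappa),\qquad \kappa=\sqrt{\operatorname{tr}(H^2)}\,/\operatorname{tr}H, \tag{1}$$
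for all parents and step-sizes, with an absolute constant $C$ (see Section 5.3). On the sphere, $\kappa=d^{-1/2}$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $V$ be a scheme, let $K$ have measure $p\le1/2$, and suppose that*
$$h:=d^{-1/2}+\varepsilon(V)^{1/6}+\omega(K)\le 1/e .$$
*Then*
$$E[T_K]\ \ge\ \frac1p-\frac12-h\left(\frac{\ln(1/h)}{p}\right)^{C}. \tag{2}$$

*Proof: see Section 5.3.*

For a faithful scheme on the sphere and fixed $p$, the error term is $d^{-1/2}$ up to logarithms. We have not optimized the exponents.

**Uniqueness.** Let $\rho_{ij}$ denote the cosine of the angle between $V_i$ and $V_j$.

**Theorem 4.** *Consider a sequence of dimensions, schemes and sets for which $h\to0$ and $p$ has a limit in $(0,1/2)$. Suppose that $E[T_K]-1/p\to-1/2$. Then, in probability, $\rho_{2j-1,2j}\to-1$ for every $j$, and $\rho_{ik}\to0$ for all other pairs $i<k$.*

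*Proof: see Section 5.4.*

**Why does faithfulness force mirrored pairs?** Start from the sphere and slightly increase the curvature in a random direction $w$. A barely successful step $z$ now fails if its component along $w$ is large, and a later step $y$ is accepted in its place. If $y$ is correlated with $z$, it also tends to have a large component along $w$, which distorts the accepted steps.

The effect is of the order of the *squared* cosine between $y$ and $z$. Hence positive and negative correlations cannot cancel, however the scheme mixes them. A correlation can escape this test only if the two steps essentially never occur in the roles of $z$ and $y$. A geometric argument shows that this leaves only repeated steps and disjoint pairs of roughly opposite steps.

**The error term cannot be removed.** Fix $R$ and let $q=\Pr(\|\mathcal N\|\le R)<1$. Form a scheme from independent rounds. A round starts with $\mathcal N_1$ and, only if $\|\mathcal N_1\|\le R$, continues with $-\|\mathcal N_2\|\mathcal N_1/\|\mathcal N_1\|$. All terms are standard normal. If $K$ is convex and $0\notin K$, a round accepts a step in $A\subset K$ with probability $(1+q)\gamma(A)$, so $\varepsilon(V)=0$. If moreover $K\subset\{\|v\|\le R\}$, a round costs $1+q-p$ on average, and
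$$E[T_K]=\frac1p-\frac1{1+q}<\frac1p-\frac12 .$$

## 4 Application to Convergence Rates on the Sphere

Let $f(x)=\|x\|$ and use the scale-invariant step-size $\sigma_k=\sigma\|X_k\|$, where $X_k$ is the parent after $k$ iterations. Up to a rotation, the success region is $K=\{v:\|e_1-\sigma v\|<1\}$. Put $G(v)=-d\ln\|e_1-\sigma v\|$. By isotropy, the pairs (cost, gain) of successive iterations are independent and identically distributed. Assume $E[T_K]<\infty$. As in [Auger et al., 2010], the law of large numbers shows that $\ln(\|X_k\|/\|X_0\|)$, divided by the number of evaluations, converges almost surely to
$$c_V(\sigma)=-\frac1d\,\frac{E[G(Y_K)]}{E[T_K]} .$$

**The optimal rate of faithful schemes.** Let $L(\tau)=\varphi(\tau)-\tau\Phi(-\tau)$ and
$$c^*=\max_{\tau\ge0}\frac{4\tau L(\tau)}{2-\Phi(-\tau)}\approx0.235 .$$
This is the constant found for mirrored sampling by Auger et al. [2011].

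**Theorem 5.** *Let $V^{(d)}$ be schemes in $\mathbb R^d$ with $\varepsilon(V^{(d)})\to0$, and let $\sigma_d$ be any step-sizes with $E[T_K]<\infty$. Then*
$$\liminf_{d\to\infty}\ d\,c_{V^{(d)}}(\sigma_d)\ \ge\ -c^* .$$
*The mirrored scheme attains this bound for suitable $\sigma_d$.*

*Proof: see Section 5.5.*

**Faster convergence with distortion.** The *triangle scheme* concatenates independent copies of the antithetic triple
$$\mathcal N_1,\qquad -\tfrac12\mathcal N_1+\tfrac{\sqrt3}2\mathcal N_2,\qquad -\tfrac12\mathcal N_1-\tfrac{\sqrt3}2\mathcal N_2 .$$
Its non-elitist version evaluates one triple sequentially per iteration and accepts the best of the three offspring if all fail.

**Theorem 6.** *With $\sigma=1/d$, the convergence rate of the triangle scheme, multiplied by $d$, tends to a limit below $-0.253$. For the non-elitist version, the limit is below $-0.236$.*

*Proof: see Section 5.6.*

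Thus even a non-elitist ES with three offspring can be faster than the best elitist mirrored one. By Theorem 5, any scheme that keeps an advantage over mirrored sampling as $d\to\infty$ must distort the accepted steps by an amount bounded away from zero.

## 5 Appendix

### 5.1 Proof of Theorem 1

*Proof.* The events $\mathcal N\in K$ and $-\mathcal N\in K$ are disjoint. Hence, for $A\subset K$ and $j\ge0$,
$$\Pr(T_K=2j+1,\,Y_K\in A)=\Pr(T_K=2j+2,\,Y_K\in A)=(1-2p)^j\gamma(A).$$
Summation gives $\Pr(Y_K\in A)=\gamma(A)/p$ and $\Pr(T_K>m)=S_m$. Finally, $\sum_{m\ge0}S_m=(2-p)/(2p)$. $\square$

### 5.2 Proof of Theorem 2

*Proof.* (a) Partition the complement of $K$ into sets $A_j$ of measure at most $\delta$. By faithfulness on $K\cup A_j$, the scheme visits $A_j$ before $K$ with probability
$$\frac{\gamma(A_j)}{p+\gamma(A_j)}\ge\frac{\gamma(A_j)}{p+\delta}.$$
These visits are distinct failed evaluations, so $E[T_K]\ge1+(1-p)/(p+\delta)$. Let $\delta\to0$.

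(b) Partition instead the complement of $K\cup(-K)$, up to a null set, with each $A_j$ contained in $\{v_1>0\}$ or in $\{v_1<0\}$. Then $K\cup A_j$ is one-sided and the same estimate applies. Since $V$ and $-V$ have the same distribution, $-K$ is visited before $K$ with probability $1/2$. Thus $E[T_K]\ge 3/2+(1-2p)/(p+\delta)$, and we let $\delta\to0$. $\square$

### 5.3 Proof of Theorem 3

The letter $C$ denotes absolute constants whose value may change from line to line.

**Gaussian estimates.** We use the standard bound
$$\Pr\big(\big|\|\mathcal N\|^2/d-1\big|>x\big)\le2e^{-dx^2/8},\qquad 0<x\le1. \tag{3}$$

Next, let $Z$ be standard normal, $\xi$ any random variable, $\tau\ge0$ and $0<x\le1/2$. Since $2\tau\varphi(\tau/2)\le1$,
$$\Pr\big(1_{\{Z>\tau\}}\ne1_{\{Z>\tau\xi\}}\big)\le x+\Pr(|\xi-1|>x). \tag{4}$$
This implies (1). Indeed, success on a quadratic has the form $Z>\tau\xi$ with $Z$ linear in $\mathcal N$ and $\xi=\mathcal N^TH\mathcal N/\operatorname{tr}H$. By Laurent and Massart [2000, Lemma 1], $\Pr(|\xi-1|>2\kappa(\sqrt u+u))\le2e^{-u}$. Take $u=\ln(2/\kappa)$. If the resulting $x$ exceeds $1/2$, then (1) is trivial.

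Finally, we use the identity of Plackett [1954]. For jointly normal standardized variables $Z_i$, the derivative of $\Pr(\max_iZ_i\le\tau)$ with respect to one correlation $\rho$ equals
$$\varphi_2(\rho)=\frac{e^{-\tau^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}$$
times a conditional probability. The resulting comparison bounds extend to singular covariance matrices by continuity. For two variables and $\tau\ge0$,
$$J(\rho):=\Pr(Z_1>\tau,Z_2>\tau)=\int_{-1}^{\rho}\varphi_2(s)\,ds . \tag{5}$$

**Parameters.** Let $n=\lceil\ln(1/h)/p\rceil\ge2$. It suffices to prove (2) with the error term $n^Ch$. Since $1/p\le n$, this is trivial, with $C=C_0+1$, unless
$$n^{C_0}h\le1. \tag{6}$$
We assume (6) for a sufficiently large absolute constant $C_0$. The constants below do not depend on $C_0$. Put
$$b=h^2,\qquad a=b^2,\qquad \eta=h\ln(1/h),\qquad r=300\eta,\qquad t=8\sqrt{2\ln n}.$$
Then $1/d\le b$, $\varepsilon:=\varepsilon(V)\le b^3$ and $\eta\le nh$. By (3),
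$$\Pr\big(\big|\|\mathcal N\|/\sqrt d-1\big|>\eta\big)\le Ch. \tag{7}$$

Write $u_i=V_i/\|V_i\|$ and $\ell_i=\|V_i\|/\sqrt d$. We classify the indices $1,\dots,n$ in increasing order. If $\|u_i-u_j\|\le r$ for an earlier original $j$, then $i$ is a *copy* of the first such $j$. Otherwise $i$ is an *original*.

*Proof of Theorem 3.* Choose a half-space within measure $h$ of $K$ and translate it until its measure is $p$. We obtain $\mathcal H=\{\langle v,e\rangle>\tau\}$ with $\|e\|=1$, $\Phi(-\tau)=p$ and $\gamma(K\triangle\mathcal H)\le2h$. Fix $m\le n$. Replacing $K$ by $\mathcal H$ changes $\Pr(T_K>m)$ by at most $2mh$.

By isotropy, we may take $e=g/\|g\|$ with $g\sim\gamma$ independent of $V$. Given $V$, the variables $Z_i=\langle u_i,g\rangle$ are standard normal with correlations $\rho_{ij}$. Moreover, $V_i\in\mathcal H$ if and only if $Z_i>\tau\|g\|/\|V_i\|$. By (4) with $x=3\eta$ and by (7), replacing this event by $Z_i>\tau$ costs at most $C\eta$ per index.

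If $i$ is a copy of $j$, then (5) gives
$$\Pr(Z_i>\tau\ge Z_j\mid V)\le\frac{\arccos\rho_{ij}}{2\pi}\le r .$$
Therefore
$$\Pr(T_K>m)\ge\Pr(Z_i\le\tau\text{ for all originals }i\le m)-Cm\eta .$$

Now apply Lemma 1 below. On $\Omega$, interpolate linearly between the correlation matrix of the originals and its block-diagonal part. By Plackett's identity, the conditional probability given $V$ changes by at most $m^2\rho^*$. Hence
$$\Pr(T_K>m)\ge E[\Pi_m;\Omega]-n^Ch, \tag{8}$$
where $\Pi_m$ is a product over the blocks. A block with one member in $\{1,\dots,m\}$ contributes $1-p$. A block with two such members $i,j$ contributes $1-2p+J(\rho_{ij})$.

Since $J\ge0$ and $(1-p)^2\ge1-2p$, we have $\Pi_m\ge S_m$. Also $\sum_{m\ge n}S_m\le(1-p)^n/p\le nh$. Summing (8) over $m<n$ yields
$$E[T_K]\ge\frac1p-\frac12+\sum_{m<n}E[\Pi_m-S_m;\Omega]-n^Ch. \tag{9}$$
All terms of the sum are nonnegative, which proves (2). $\square$

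**Lemma 1.** *There are an event $\Omega$ and a random variable $\rho^*\ge0$, both determined by $V$, with $\Pr(\Omega^c)\le n^Ch$ and $E[\rho^*;\Omega]\le n^Ch$, such that the following holds on $\Omega$. The originals split into blocks of size one or two, and $|\rho_{ij}|\le\rho^*\le1/12$ for originals in different blocks.*

*Proof.* Call a pair of originals $j<k$ *visible* if $\rho_{jk}\ge-3/4$ and
$$\rho_{ij}+\rho_{ik}\le\tfrac23(1+\rho_{jk})\quad\text{for every original }i<k,\ i\ne j. \tag{10}$$
Let $\rho^*$ be the largest $|\rho_{jk}|$ over the visible pairs, or $0$ if there is none. Let $\Lambda$ be the event that $|\ell_i-1|\le\eta$ for all $i\le n$. Lemmas 2 and 3 below give
$$E[(\rho^*)^2;\Lambda]\le n^Cb^3/a=n^Ch^2 .$$
Together with (7), this proves both estimates for $\Omega=\Lambda\cap\{\rho^*\le1/12\}$.

We claim that, on $\Omega$, every cosine between distinct originals is at most $1/12$. Otherwise, let $k$ be the first original that has a larger cosine with an earlier one, and let the original $j<k$ maximize $\rho_{jk}$. For every other original $i<k$,
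$$\rho_{ij}+\rho_{ik}\le\tfrac1{12}+\rho_{jk}\le\tfrac23(1+\rho_{jk}).$$
So the pair is visible, which contradicts $\rho^*\le1/12$.

It follows that every pair of originals with $\rho_{jk}\ge-3/4$ satisfies (10), and hence $|\rho_{jk}|\le\rho^*$. The remaining pairs are disjoint. Indeed, two vectors that both have cosine below $-3/4$ with a third have mutual cosine above $2(3/4)^2-1=1/8$. We take these pairs as the blocks of size two. $\square$

For the next two lemmas, let $g\sim\gamma$ be independent of $V$. For $v\neq0$, put
$$D(v)=\frac{\sqrt d\,\langle v,g\rangle}{\|v\|^2}-t .$$
The sets $B=\{D>0\}$ and $B^\circ=\{D>b\}$ are balls in $\mathcal E$. Let $z=Y_B$ and $y=Y_{B^\circ}$. With $\rho(\cdot,\cdot)$ denoting the cosine, define
$$\Xi=\rho(z,y)^2\,1_{\{a\le D(z)\le4a\}},$$
and $\Xi=0$ if $z$ or $y$ equals $\dagger$.

**Lemma 2.** *$E[\Xi]\le n^Cb^3$.*

*Proof.* By (3), $\Pr(\|g\|<\sqrt d/2)\le Cb^3$. We may therefore fix $g$ with $\|g\|\ge\sqrt d/2$. Then, by (3) and (6),
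$$q:=\gamma(B)\ge\Phi(-4t)-2e^{-d/8}\ge n^{-C}.$$

The variable $\Theta=\sqrt d\,\rho(\mathcal N,g)$ is independent of $\|\mathcal N\|$, and its density is at most $1/\sqrt{2\pi}$ for $d\ge3$. Since $D(\mathcal N)+t=\Theta\|g\|/\|\mathcal N\|$, the density of $D(\mathcal N)$ is at most
$$\frac{E\|\mathcal N\|}{\sqrt{2\pi}\,\|g\|}\le1 .$$
In particular, $\gamma(B\setminus B^\circ)\le b$.

Let $w\sim\gamma$ be independent of $V$. Put $W(v)=\langle v,w\rangle/\|v\|$ and
$$Q=\{D>aW^2\}=\big\{v:\ t\|v\|^2+a\langle v,w\rangle^2<\sqrt d\,\langle v,g\rangle\big\}.$$
Then $Q\in\mathcal E$ and $Q\subset B$. A point $v\in B$ lies outside $Q$ exactly when $|W(v)|\ge\theta(v):=\sqrt{D(v)/a}$.

Let $\Delta=\gamma(B\setminus Q)$. The density bound gives $E[\Delta]\le a$. Also $\Delta\le b+\gamma(aW^2>b)$ and $\Delta\le1$, so
$$E[\Delta^2]\le ab+e^{-1/(2b)}\le Cb^3 .$$

Let $\psi$ and $F$ be as in Lemma 5. Using $\int\rho(v,v')^2\,\gamma(dv')=1/d$ and the density bound, we get
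$$E\Big[\Delta\int_B\psi(W)\,d\gamma\Big]=\int_B\int_BF\big(\theta(v),\rho(v,v')\big)\,\gamma(dv')\,\gamma(dv)
\le\frac1d\int_0^\infty\sqrt{\tfrac sa}\ \varphi\Big(\sqrt{\tfrac sa}\Big)ds=\frac ad\le b^3 .$$
Apply Lemma 4 with $\chi=\psi\circ W$ for each $w$, and average over $w$. This gives
$$E\big[\psi(W(Y_Q));\,z\in B\setminus Q\big]\le n^Cb^3. \tag{11}$$

We next replace $Y_Q$ by $y$, which does not depend on $w$. If $Y_Q\ne y$, then $Y_Q\in B\setminus B^\circ$ or $y\in B^\circ\setminus Q$, according to which of the two comes first. Lemma 4 with $\chi=1_{B\setminus B^\circ}$ gives
$$\Pr(z\in B\setminus Q,\ Y_Q\in B\setminus B^\circ)\le q^{-2}\big(ab+2E[\Delta^2]\big)+4\varepsilon\le n^Cb^3 .$$
The event $y\in B^\circ\setminus Q$ requires $W(y)^2>1/b$, so its probability is at most $e^{-1/(2b)}\le Cb^3$. As $|\psi|\le1$, (11) remains true with $y$ in place of $Y_Q$.

Integrating over $w$ first, we obtain
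$$E\big[F(\theta(z),\rho(z,y));\ z\neq\dagger,\ y\ne\dagger\big]\le n^Cb^3 .$$
By Lemma 5, the integrand is nonnegative, and it is at least $\rho(z,y)^2/C$ when $1\le\theta(z)\le2$. It is thus at least $\Xi/C$. $\square$

**Lemma 3.** *On $\Lambda$, every visible pair $j<k$ satisfies $E[\Xi\mid V]\ge a\,n^{-C}\rho_{jk}^2$.*

*Proof.* Fix $V$, and put $\rho=\rho_{jk}$ and $s=\sqrt{1-\rho^2}$. Since $1-\rho>r^2/2$ and $1+\rho\ge1/4$, we have $s\ge100\eta$. Define
$$\tilde u=\frac{u_k-\rho u_j}{s},\qquad g_0=\frac{t\,(u_j+u_k)}{1+\rho}.$$
Then $u_j,\tilde u$ are orthonormal, $\langle g_0,u_j\rangle=\langle g_0,u_k\rangle=t$ and $\|g_0\|\le3t$. Write $g=g_0+\alpha u_j+\beta\tilde u+g^\perp$ with $g^\perp$ orthogonal to $u_j$ and $\tilde u$. Consider the event
$$a\le D(V_j)\le4a,\qquad \frac t{20}\le\beta\le\frac t{10},\qquad \langle g^\perp,u_i\rangle\le\frac t8\ \text{ for all }i\le n. \tag{12}$$

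Note that $D(V_i)=\langle g,u_i\rangle/\ell_i-t$. The first condition thus says that $\alpha$ lies in an interval of length $3a\ell_j\ge a$, on which $|\alpha|\le2t\eta$. Under the first two conditions, $g-g^\perp$ has norm at most $4t$, so its planar density is at least $e^{-8t^2}/(2\pi)$. The third condition is independent of the first two and fails with probability at most $n\Phi(-t/8)\le1/2$. Hence (12) has probability at least $a\,n^{-C}$.

Assume (12). Then $V_k\in B^\circ$, because
$$\langle g,u_k\rangle=t+\rho\alpha+s\beta\ge t(1+3\eta)>\ell_k(t+b).$$
Let $i<k$ be neither $j$ nor a copy of $j$. Then $u_i$ is within distance $r$ of an original to which (10) applies. Therefore
$$\langle g,u_i\rangle\le t\Big(\frac23+3r+2\eta+\frac1{10}+\frac18\Big)<t(1-\eta),$$
and $V_i\notin B$.

Copies of $j$ come after $j$, so $z=V_j$. Since $4a<b$, the index of $y$ is either $k$ or a copy of $j$. In both cases $|\rho(z,y)|\ge|\rho|/2$, and thus $\Xi\ge\rho^2/4$. $\square$

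**Lemma 4.** *Let $Q\subset B$ belong to $\mathcal E$, with $q=\gamma(B)$ and $\Delta=\gamma(B\setminus Q)$. For every measurable $\chi$ with $|\chi|\le1$,*
$$E[\chi(Y_Q);\,Y_B\in B\setminus Q]\le\frac{\Delta}{q^2}\int_B\chi\,d\gamma+\frac{2\Delta^2}{q^2}+4\varepsilon .$$

*Proof.* If $Y_B\in Q$ or $Y_B=\dagger$, then $Y_Q=Y_B$. The left-hand side therefore equals
$$E[\chi(Y_Q)]-E[(\chi1_Q)(Y_B)].$$
Each expectation is within $2\varepsilon$ of its value under independent sampling. Under independent sampling, the difference is $(\Delta/q)\int\chi\,d\gamma(\cdot\mid Q)$. Finally, $\gamma(\cdot\mid Q)$ and $\gamma(\cdot\mid B)$ are at total variation distance $\Delta/q$. $\square$

**Lemma 5.** *Let $\psi(x)=1/\sqrt2-e^{-x^2/2}$, and let $W,W'$ be jointly normal and standardized with correlation $\rho$. For $\theta\ge0$, the quantity $F(\theta,\rho)=E[\psi(W');\,|W|\ge\theta]$ satisfies*
$$\tfrac14\rho^2\,\theta\,\varphi(\sqrt2\,\theta)\le F(\theta,\rho)\le\rho^2\,\theta\,\varphi(\theta).$$

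*Proof.* Under the probability measure with density $\sqrt2\,e^{-W'^2/2}$, the variable $W$ is centered normal with variance $1-\rho^2/2$. Hence
$$F(\theta,\rho)=\sqrt2\,\Big(\Phi\big(\theta/\sqrt{1-\rho^2/2}\,\big)-\Phi(\theta)\Big).$$
The two arguments of $\Phi$ lie in $[\theta,\sqrt2\,\theta]$, and their difference is between $\theta\rho^2/4$ and $(\sqrt2-1)\theta\rho^2$. $\square$

### 5.4 Proof of Theorem 4

*Proof.* We have $n\to\infty$ and $n^Ch\to0$ for every fixed $C$, so (6) holds eventually. By Lemma 1, $\Pr(\Omega)\to1$ and $\rho^*\to0$ in probability. By (9), $\Pi_m-S_m\to0$ in probability for each fixed $m$.

If $\{1,\dots,2j\}$ is not a union of $j$ blocks of size two, then
$$\Pi_{2j}\ge(1-2p)^{j-1}(1-p)^2=S_{2j}+p^2(1-2p)^{j-1}.$$
This event therefore has vanishing probability for each $j$. Hence, with probability tending to one, the first blocks are $\{1,2\},\dots,\{2j-1,2j\}$. In that case
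$$\Pi_{2j}-S_{2j}\ge(1-2p)^{j-1}J(\rho_{2j-1,2j}).$$
Since $\tau$ stays bounded, (5) forces $\rho_{2j-1,2j}\to-1$. Cosines between different blocks are at most $\rho^*$ in absolute value. $\square$

### 5.5 Proof of Theorem 5

*Proof.* The distance from $e_1$ to the line spanned by $v$ is at most $\|e_1-\sigma v\|$. Consequently,
$$G(v)\le\frac{d\,v_1^2}{2(v_2^2+\dots+v_d^2)}, \tag{13}$$
and $G^+$ is bounded in $L^4(\gamma)$, uniformly in $\sigma$ and $d\ge10$. For any measurable $\Psi\ge0$, two applications of Hölder's inequality give
$$E[\Psi(Y_K)]\le\|\Psi\|_{L^3(\gamma)}\sum_{i\ge1}\Pr(T_K=i)^{2/3}\le\|\Psi\|_{L^3(\gamma)}\Big(\frac{\pi^2}6\Big)^{1/3}E[T_K]^{2/3}. \tag{14}$$

It suffices to consider subsequences along which $d\sigma_d/2\to\tau\in[0,\infty]$. If $\tau=\infty$, then $p\to0$. As $\Pr(T_K\le m)\le mp$, we get $E[T_K]\to\infty$, and (14) with $\Psi=G^+$ shows that the normalized rate tends to $0$.

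Let $\tau<\infty$. Then $p\to\Phi(-\tau)$, and $G(\mathcal N)$ converges in distribution to $2\tau(Z-\tau)$ with $Z$ standard normal. Hence $E[G^+(\mathcal N)]\to2\tau L(\tau)$. Apply the definition of distortion to $\min(G^+,M)$ and (14) to $(G-M)^+$:
$$E[G(Y_K)]\le\frac{E[G^+(\mathcal N)]}{p}+M\varepsilon(V^{(d)})+CM^{-1/3}E[T_K]^{2/3}.$$
By (1) and Theorem 3, $E[T_K]\ge1/p-1/2-o(1)$. Divide by $E[T_K]\ge1$, let $d\to\infty$ and then $M\to\infty$. This gives
$$\limsup_{d\to\infty}\frac{E[G(Y_K)]}{E[T_K]}\le\frac{4\tau L(\tau)}{2-\Phi(-\tau)}\le c^* .$$
For the mirrored scheme, Theorem 1 shows that the ratio converges to the middle expression. Choosing the maximizing $\tau$ completes the proof. $\square$

### 5.6 Proof of Theorem 6

*Proof.* In both versions, the normalized rate is minus the expected gain of one triple divided by its expected cost. With $\sigma=1/d$ we have $G(v)\ge v_1-\|v\|^2/(2d)$. Together with (13), this gives uniform integrability, so we may pass to the limit $d\to\infty$.

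In the limit, the gains are $Z_i-\tau$ with $\tau=1/2$, where the $Z_i$ are standard normal with pairwise correlation $-1/2$. Since $Z_1+Z_2+Z_3=0$, at most two offspring succeed. Let $J=J(-1/2)$. The expected cost is
$$1+\big(1-\Phi(-\tau)\big)+\big(1-2\Phi(-\tau)+J\big).$$
The expected elitist gain is $3L(\tau)-3E[(Z_2-\tau)^+;Z_1>\tau]$. Gaussian integration by parts gives
$$E[(Z_2-\tau)^+;Z_1>\tau]=\tfrac12\varphi(\tau)\Phi(-\sqrt3\,\tau)-\tau J .$$

To five decimals, $\varphi(1/2)=0.35207$, $\Phi(-1/2)=0.30854$ and $\Phi(-\sqrt3/2)=0.19324$. So the gain exceeds $0.4913+1.5J$, and the cost is below $2.0744+J$. The ratio of these bounds increases with $J$. Substituting $s=-\cos2\vartheta$ in (5) yields
$$J=\frac1\pi\int_0^{\pi/6}e^{-1/(8\sin^2\vartheta)}\,d\vartheta>\frac{0.154+0.343+0.496}{36}>0.027 .$$
Here the increasing integrand is bounded below by its values at $15^\circ$, $20^\circ$ and $25^\circ$ on three intervals of length $\pi/36$. The ratio therefore exceeds $0.5318/2.1014>0.253$.

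The non-elitist version has the same cost, and its gain is smaller by $E[(\tau-\max_iZ_i)^+]$. For $s\ge0$, the event $\max_iZ_i\le s$ says that a planar standard normal vector lies in an equilateral triangle of area $3\sqrt3\,s^2$. Since $\max_iZ_i\ge0$, the loss is at most
$$\int_0^{1/2}\frac{3\sqrt3\,s^2}{2\pi}\,ds<0.0345 .$$
The ratio then exceeds $0.4973/2.1014>0.236$. $\square$
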